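\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bfseries\boldmath #1.}}
\newcommand{\qed}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\newcommand{\eoe}{\hspace*{\fill}$\diamondsuit$}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\m}{\boldsymbol{\mu}}
\newcommand{\ep}{\boldsymbol{\epsilon}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\hS}{{\hat S}}

\begin{document}

\title{\bf A Short Proof of Model Consistency\\ for the Loss Rank Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Loss Rank Principle (LoRP) chooses a regression model by minimizing a
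volume. The main theorem of Hutter and Tran says that in linear regression it
finds the true set of covariates with probability tending to one. Existing
arguments expand the loss rank asymptotically and then rely on the consistency
of BIC. We give a shorter, self-contained proof. By $e^t\geq1+t$, the model
chosen by LoRP exactly minimizes the residual sum of squares plus a linear
penalty. The triangle inequality and Markov's inequality do the rest. The noise
need only be centered and uncorrelated with constant variance. The published
statement leaves implicit that the true model is separated from its competitors,
and is false without such a condition. Our proof works under a weaker separation
than the classical one, and also gives the sharp threshold.
\end{abstract}

\tableofcontents

\bigskip
\centerline{\bf\small Keywords}
\begin{quote}\small
Loss rank principle, variable selection, model consistency, penalized least
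squares.
\end{quote}

%=====================================================================
\section{Introduction}
%=====================================================================

\paradot{Variable selection}
Suppose a response depends linearly on some of $d$ covariates, and we want to
find out which. The residual sum of squares (RSS) cannot decide this, because it
never increases when a covariate is added. A selection rule has to charge for
the size of the model. The rule is called \emph{model consistent} if it returns
the true subset with probability tending to one as the sample size $n$ grows.

\paradot{The loss rank}
Hutter \cite{Hut07} proposed to score a model by the volume of all responses
that it fits at least as well as the observed one. A regularization parameter
$\alpha$ keeps the volume finite, and LoRP minimizes over both the model and
$\alpha$. The main guarantee for this rule is the model consistency theorem of
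Hutter and Tran \cite[Thm.13]{HT10}, which is the subject of this paper. (Their
Theorem 14, on mean efficiency, is about a different rule with a prescribed
$\alpha$ and is not treated here.) They show that the minimized log-volume
differs from the Bayesian Information Criterion (BIC) by a bounded term, up to a
constant common to all models, and refer to \cite{Cha06} for the consistency of
such criteria.

\paradot{Main idea}
The known argument compares models each at its own optimal $\alpha$, so it has
to evaluate and approximate all these optima. We instead compare all models
\emph{at the $\alpha$ of the winner}. The winner still wins, the regularization
terms cancel, and $e^t\geq1+t$ shows that the winner minimizes
\[
  \RSS+\lambda\cdot(\text{number of covariates})
\]
for an explicit data-dependent price $\lambda$. This holds without an error
term. A minimizer is the true model as soon as $\lambda$ exceeds the noise in
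the span of the covariates and is small against the separation of the models.
That noise is bounded in probability, and $\lambda$ is of order $\log n$.

\paradot{Related ideas}
The closest work is by Tran \cite{Tra11}, who carries out the BIC argument in
full for Gaussian noise and subsets on a regularization path. Consistency of BIC
and its relatives in regression is classical \cite{Nis84,Sha97}; see
\cite{Pot89} for nonstationary regressors. Two of our steps have precedents. The
scaled lasso \cite{SZ12} is an ordinary lasso at a penalty level set by its own
residuals, and Lemma \ref{lemPLS} is a statement of the same kind for LoRP.
Baraud, Giraud and Huet \cite[Secs.1,3.2]{BGH09} write logarithmic criteria in
multiplicative form and bound the resulting penalties by $e^t\geq1+t$. Lemma
\ref{lemRec} is a simple case of the usual ``basic inequality'' argument for
penalized least squares, see e.g.\ \cite{ZZ12}. None of these results is assumed
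below.

\paradot{Contents}
Section \ref{secLR} defines the rule and lists the assumptions. Section
\ref{secMC} contains the whole proof. Section \ref{secAss} shows how far the
assumptions can be relaxed, Section \ref{secCmp} compares the proof to earlier
ones, and Section \ref{secCon} concludes.

%=====================================================================
\section{LoRP for Variable Selection}\label{secLR}
%=====================================================================

In this section we recall the setting of \cite[Sec.4]{HT10} and write the loss
rank in the form that we need.

\paradot{Setup and notation}
Fix $d$, $\be\in\mathbb R^{d+1}$ and $\sigma>0$. For each large $n$ let $X$ be a
non-random $n\times(d+1)$ matrix of full column rank with columns
$X_0\equiv1,X_1,\dots,X_d$. We observe
\[
  \y=\m+\sigma\ep,\qquad \m=X\be,\qquad \E[\ep]=0,\qquad \mathrm{Cov}(\ep)=I .
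\]
The candidate models are a fixed family of sets $S$ with
$0\in S\subseteq\{0,\dots,d\}$. The family includes the true model
$T=\{0\}\cup\{j:\beta_j\neq0\}$. Let $V_S$ be the span of the columns in $S$,
$M_S$ the orthogonal projection on $V_S$, and $M$ the orthogonal projection on
the span of all columns. Put
\[
  \RSS_S=\|\y-M_S\y\|^2,\qquad \hat\sigma_S^2=\RSS_S/n,\qquad
  \rho_S=\RSS_S/\|\y\|^2 .
\]
The \emph{projected noise} $w$ and the \emph{separation} $\Delta$ are
\[
  w=\|M\y-\m\|,\qquad \Delta_S=\|\m-M_S\m\|^2,\qquad
  \Delta=\min\{\Delta_S:S\neq T,\ |S|\leq|T|\},
\]
with $\min\emptyset=\infty$. Since
$\E[w^2]=\sigma^2\operatorname{tr}M=\sigma^2(d+1)$, Markov's inequality gives
$w=O_\Prob(1)$, i.e., $w$ is bounded in probability. We write $U_n\asymp a_n$ if
both $U_n/a_n$ and $a_n/U_n$ are $O_\Prob(1)$.

\paradot{Definition of loss rank}
For $\alpha>0$ the regularized loss of $S$ is $L_S=\RSS_S+\alpha\|\y\|^2$. The
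loss rank is the volume of the set of responses in $\mathbb R^n$ whose
regularized loss is at most that of $\y$. The loss is a quadratic form with
eigenvalue $\alpha$ on $V_S$ and $1+\alpha$ on $V_S^\perp$. So this set is an
ellipsoid, and its volume is $Q_S(\alpha)^{n/2}$ times that of the unit ball,
where
\begin{equation}\label{eqQ}
  Q_S(\alpha)=\frac{L_S}{\alpha^{|S|/n}(1+\alpha)^{1-|S|/n}}
  =\frac{L_S}{1+\alpha}\Big(1+\frac1\alpha\Big)^{|S|/n}.
\end{equation}
LoRP selects $\hS$, where $(\hS,\hat\alpha)$ minimizes $Q_S(\alpha)$ over all
candidates and all $\alpha>0$. Ties may be broken in any way. If the minimum is
not attained, we count this as a failure.

\paradot{Assumptions}
The theorem in \cite{HT10} assumes one of the following.
\begin{itemize}
\item[(A)] There are constants $0<c_1\leq c_2<1$ such that, for each large $n$
  and each candidate, $c_1\leq\rho_S\leq c_2$ almost surely.
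\item[(A$'$)] Almost surely, the mean response $\bar y$ has
  $\liminf\bar y^2>0$, $\limsup\|\y\|^2/n<\infty$, and each $\hat\sigma_S^2$
  tends to a constant $\sigma_S^2>0$.
\end{itemize}
The consistency of BIC, on which \cite{HT10} relies, also requires that wrong
models can be told apart from the true one. This is not written out there, but
the theorem fails without it (Example \ref{exSep}). We state it as
\begin{itemize}
\item[(B)] $\Delta/\log n\to\infty$.
\end{itemize}
This is weaker than the classical requirement $\liminf\Delta/n>0$. It holds for
every $\be$ if the least eigenvalue $\kappa_n$ of $X^\top X$ satisfies
$\kappa_n/\log n\to\infty$, in particular if $X^\top X/n$ has a positive
definite limit. Indeed, any $S\neq T$ with $|S|\leq|T|$ omits some $j$ with
$\beta_j\neq0$, and then $\Delta_S\geq\kappa_n\beta_j^2$.

%=====================================================================
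\section{Model Consistency of LoRP}\label{secMC}
%=====================================================================

The proof rests on two deterministic lemmas. The first turns LoRP into penalized
least squares, and the second says when penalized least squares finds $T$.

\begin{lemma}[LoRP as penalized least squares]\label{lemPLS}
If $(\hS,\hat\alpha)$ minimizes \eqref{eqQ}, then $\hS$ minimizes
$\RSS_S+\lambda|S|$, where
\[
  \lambda=\tfrac1n\big(\RSS_\hS+\hat\alpha\|\y\|^2\big)\log(1+1/\hat\alpha).
\]
\end{lemma}

\paradot{Proof}
Take all losses at $\alpha=\hat\alpha$. From
$Q_S(\hat\alpha)\geq Q_\hS(\hat\alpha)$ and $e^t\geq1+t$ we get
\[
  L_S\;\geq\;L_\hS\,(1+1/\hat\alpha)^{(|\hS|-|S|)/n}
  \;\geq\;L_\hS+\lambda(|\hS|-|S|).
\]
Now subtract $\hat\alpha\|\y\|^2$ from both ends.\qed

\begin{lemma}[Exact recovery]\label{lemRec}
If $\hS$ minimizes $\RSS_S+\lambda|S|$ and $w^2<\lambda\leq\Delta/(4|T|)$, then
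$\hS=T$.
\end{lemma}

\paradot{Proof}
Let $D_S$ be the distance from $M\y$ to $V_S$. By Pythagoras and the triangle
inequality,
\begin{equation}\label{eqD}
  \RSS_S=\|\y-M\y\|^2+D_S^2
  \qquad\text{and}\qquad |D_S-\sqrt{\Delta_S}|\leq w .
\end{equation}
In particular $D_T\leq w$, so comparing $\hS$ with $T$ gives
\begin{equation}\label{eqBasic}
  0\;\leq\;D_\hS^2\;\leq\;w^2+\lambda(|T|-|\hS|)\;<\;\lambda(|T|-|\hS|+1).
\end{equation}
Hence $1\leq|\hS|\leq|T|$ and
$\sqrt{\Delta_\hS}\leq D_\hS+w<2\sqrt{\lambda|T|}\leq\sqrt\Delta$. By the
definition of $\Delta$, only $T$ has these two properties.\qed

It remains to see that $\lambda$ is of order $\log n$.

\begin{theorem}[Model consistency]\label{thmMC}
Assume {\rm(A)} or {\rm(A$'$)}, and let the true model be separated as in
{\rm(B)}. Then $\Prob(\hS=T)\to1$ as $n\to\infty$.
\end{theorem}

\paradot{Proof}
We use (A) or (A$'$) only to get, for every candidate,
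\begin{equation}\label{eqScale}
  \rho_S\asymp1,\qquad 1-\rho_S\asymp1,\qquad \|\y\|^2\asymp n .
\end{equation}
Under (A$'$) this follows from $\rho_S\|\y\|^2=n\hat\sigma_S^2$ and
$(1-\rho_S)\|\y\|^2=\|M_S\y\|^2\geq n\bar y^2$. Under (A) only the last relation
needs an argument. Taking expectations in
$c_1\|\y\|^2\leq\RSS_T\leq c_2\|\y\|^2$ gives
\[
  c_1\E\|\y\|^2\;\leq\;\sigma^2(n-|T|)\;\leq\;c_2(\|\m\|^2+n\sigma^2).
\]
So $\|\y\|^2=O_\Prob(n)$ and, as $c_2<1$, $\liminf\|\m\|^2/n>0$. The lower bound
then follows from $\|\y\|\geq\|M\y\|\geq\|\m\|-w$.

Now write $k=|S|$ and $\rho=\rho_S$, and differentiate \eqref{eqQ}:
\[
  n\frac{\partial\log Q_S}{\partial\alpha}
  =\frac n{\rho+\alpha}-\frac k\alpha-\frac{n-k}{1+\alpha}
  =\frac{(n(1-\rho)-k)\,\alpha-k\rho}{\alpha(1+\alpha)(\rho+\alpha)} .
\]
By \eqref{eqScale}, with probability tending to one all candidates have $\rho>0$
and $n(1-\rho)>k$. On this event each $Q_S$ has its unique minimum at
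\begin{equation}\label{eqAlpha}
  \alpha_S=\frac{k\rho}{n(1-\rho)-k}\;\asymp\;\frac1n .
\end{equation}
There are finitely many candidates, so $(\hS,\hat\alpha)$ exists, and the price
in Lemma \ref{lemPLS} is
\begin{equation}\label{eqLambda}
  \lambda=\hat\sigma_\hS^2\,(1+\hat\alpha/\rho_\hS)\log(1+1/\hat\alpha)
  \;\asymp\;\log n .
\end{equation}
Since $w=O_\Prob(1)$ and $\Delta/\log n\to\infty$, Lemma \ref{lemRec} applies
with probability tending to one.\qed

%=====================================================================
\section{Sharpness of the Assumptions}\label{secAss}
%=====================================================================

The proof is now complete. In this section we show that some separation is
necessary, find how much is needed, and discuss a second reading of (A).

\paradot{The separation threshold}
Keeping track of the constant in \eqref{eqLambda} shows that $\log n$ is the
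right scale in (B).

\begin{proposition}[Threshold for consistency]\label{propThr}
Assume {\rm(A$'$)}, and let $\delta_S=\liminf\Delta_S/\log n$.
\begin{itemize}
\item[(i)] If $\Delta\to\infty$ and $\delta_S>\sigma_T^2(|T|-|S|)$ for all
  candidates with $|S|<|T|$, then LoRP is model consistent.
\item[(ii)] If LoRP is model consistent, then
  $\delta_S\geq\sigma_T^2(|T|-|S|)$ for all candidates with $|S|<|T|$.
\end{itemize}
\end{proposition}

\paradot{Proof}
We did not use (B) to derive \eqref{eqAlpha} and \eqref{eqLambda}. By
\eqref{eqD} and Lemma \ref{lemPLS},
$-w^2\leq\RSS_\hS-\RSS_T\leq\lambda|T|=O_\Prob(\log n)$. Hence
$\hat\sigma_\hS^2\to\sigma_T^2$ and $\lambda/\log n\to\sigma_T^2$ in
probability.

(i) With probability tending to one, $w^2<\lambda$. Then \eqref{eqD} and
\eqref{eqBasic} show that $S=\hS$ satisfies $|S|\leq|T|$ and
$\sqrt{\Delta_S}\leq2w+\sqrt{\lambda(|T|-|S|)}$. By hypothesis, each fixed
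$S\neq T$ satisfies both with probability tending to zero.

(ii) If $\hS=T$, then Lemma \ref{lemPLS} and \eqref{eqD} give
$\lambda(|T|-|S|)\leq D_S^2\leq(\sqrt{\Delta_S}+w)^2$. Divide by $\log n$ and
let $n\to\infty$.\qed

\begin{example}[separation cannot be dropped]\label{exSep}\rm
Let $d=1$, $X_1=(1,0,\dots,0)^\top$, $\be=(2,1)^\top$ and $\sigma=1$, with
candidates $\{0\}$ and $T=\{0,1\}$. Let the pairs
$(\epsilon_{2i-1},\epsilon_{2i})$ be independent and uniform on the four points
$(\pm\sqrt2,0)$, $(0,\pm\sqrt2)$. Then $\E[\ep]=0$, $\mathrm{Cov}(\ep)=I$ and
$\frac12\leq y_i\leq5$, so $1-\rho_S\geq n\bar y^2/\|\y\|^2\geq\frac1{100}$.
Both models fit a constant to $y_2,\dots,y_n$, and the two responses in each
complete pair after the first differ by $\sqrt2$. Hence
$\RSS_S\geq\lfloor n/2\rfloor-1$, and (A) holds. By the strong law of large
numbers, (A$'$) holds too, with $\sigma_S^2=1$. But $\Delta_{\{0\}}\leq1$, so
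LoRP is inconsistent by Proposition \ref{propThr}(ii).\eoe
\end{example}

\paradot{An asymptotic reading of (A)}
One may read (A) as asking only that, almost surely, the bounds hold from some
random $n$ on. This gives the first two relations in \eqref{eqScale}. The third,
and with it Theorem \ref{thmMC}, then holds in each of two cases.
\begin{itemize}
\item The noise is an i.i.d.\ sequence. Then
  $\rho_T\|\y\|^2=\RSS_T=\sigma^2\|\ep\|^2-O_\Prob(1)\asymp n$ by the law of
  large numbers.
\item $\liminf\|\m\|^2/n>0$. Then use
  $\|\m\|-w\leq\|\y\|\leq\sigma\|\ep\|/\sqrt{\rho_T}$ and $\E\|\ep\|^2=n$.
\end{itemize}
With no such condition, the theorem is false under this reading.

\begin{example}[degenerate noise]\rm
Let $d=1$, $\be=0$ and $\sigma=1$, with candidates $T=\{0\}$ and $\{0,1\}$, so
that (B) is void. For $n\geq3$ choose a unit vector $\boldsymbol v$ with
$\|M_T\boldsymbol v\|^2=\frac13$ and $\|M\boldsymbol v\|^2=\frac23$. With
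probability $1-2^{-n}$ let $\ep=\pm\boldsymbol v$, with a fair sign. Otherwise
let $\ep$ be centered Gaussian with covariance
$2^n(I-(1-2^{-n})\boldsymbol v\boldsymbol v^\top)$. Then $\E[\ep]=0$ and
$\mathrm{Cov}(\ep)=I$. By Borel--Cantelli, almost surely $\y=\pm\boldsymbol v$
for all large $n$, and then $\rho_T=\frac23$ and $\rho_{\{0,1\}}=\frac13$. By
Lemma \ref{lemPLS}, $\hS=T$ would require $\lambda\geq\frac13$. But
\eqref{eqAlpha} and $\|\y\|=1$ give $\lambda=O(n^{-1}\log n)$.\eoe
\end{example}

%=====================================================================
\section{Comparison to other Proofs}\label{secCmp}
%=====================================================================

We first check that the closed form used in \cite{HT10} defines the same rule,
and then list the steps that the present proof saves.

\paradot{The relative entropy formula}
Let $p=|S|/n$ and $\rho=\rho_S$. At the minimum \eqref{eqAlpha} we have
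$\frac{\rho+\alpha_S}{1+\alpha_S}=\frac\rho{1-p}$ and
$1+\frac1{\alpha_S}=\frac{(1-p)(1-\rho)}{p\rho}$, so
\[
  Q_S(\alpha_S)=\|\y\|^2\Big(\frac{1-\rho}p\Big)^p\Big(\frac\rho{1-p}\Big)^{1-p}
  =\|\y\|^2\,e^{-\mathrm{KL}(p\|1-\rho)},
\]
where KL is the relative entropy of two Bernoulli distributions. So on the event
used in \eqref{eqAlpha}, LoRP maximizes $\mathrm{KL}(|S|/n\,\|\,1-\rho_S)$, as
in \cite[Thm.11]{HT10}. That event has probability tending to one, so Theorem
\ref{thmMC} also holds if this maximization is taken as the definition of $\hS$.

\paradot{The route through BIC}
The arguments of \cite{HT10,Tra11} begin, like ours, with the volume \eqref{eqQ}
and the minimizer \eqref{eqAlpha}, both due to \cite{Hut07}. Written out in
full, they then need four more steps:
\begin{itemize}
\item[(a)] derive the relative entropy formula;
\item[(b)] split off an entropy term and expand it, to obtain BIC up to a
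  bounded remainder;
\item[(c)] for overfitted $S$, show that the gain $n\log(\RSS_T/\RSS_S)$ is
  small against $\log n$;
\item[(d)] for underfitted $S$, show that the deficit $n\log(\RSS_S/\RSS_T)$ is
  large against $\log n$.
\end{itemize}
For (c) and (d), \cite{HT10} cites \cite{Cha06}, which treats nested i.i.d.\
models by empirical process methods, and \cite{Tra11} adapts that argument to
Gaussian regression. The simplest version known to us replaces this by direct
estimates of quadratic forms, in the manner of \cite{Nis84,Sha97}, but it still
has all four steps.

Here (a) and (b) disappear, as does the analysis of logarithms of ratios in (c)
and (d). The one display in the proof of Lemma \ref{lemPLS} replaces them. What
is left of (c) and (d) is the single inequality \eqref{eqBasic}, in which the
one variable $w$ controls the noise for all subsets at once.

%=====================================================================
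\section{Conclusion and Outlook}\label{secCon}
%=====================================================================

Comparing all models at the winner's regularization parameter shows that LoRP
selects a penalized least squares solution, at a price of order $\log n$ per
covariate. Model consistency and its threshold follow from this in a few lines.

\paradot{Growing dimension}
Lemmas \ref{lemPLS} and \ref{lemRec} hold at every sample size and do not need
$d$ to be fixed. However, $\E[w^2]$ grows linearly in $d$. To treat $d$ much
larger than $\log n$, one could keep Lemma \ref{lemPLS} but would need a finer
control of the noise than Lemma \ref{lemRec} provides.

%=====================================================================
\section*{Appendix: List of Abbreviations and Notations}
%=====================================================================

BIC = Bayesian Information Criterion.\\
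LoRP = Loss Rank Principle.\\
$S$, $T$, $\hS$ = candidate, true and selected model.\\
$V_S$ = span of the columns of $X$ indexed by $S$.\\
$M_S$, $M$ = orthogonal projections on $V_S$ and on the span of all columns.\\
$\RSS_S=n\hat\sigma_S^2=\rho_S\|\y\|^2$ = residual sum of squares.\\
$L_S=\RSS_S+\alpha\|\y\|^2$ = regularized loss.\\
$Q_S(\alpha)$ = normalized loss rank raised to the power $2/n$.\\
$\lambda$ = price per covariate.\\
$w$ = length of the projected noise.\\
$D_S$, $\sqrt{\Delta_S}$ = distances of $M\y$ and of $\m$ from $V_S$.\\
$\Delta$ = least $\Delta_S$ among wrong models no larger than $T$.\\
$\asymp$ = of the same order in probability.

\end{document}
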